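\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fix}{fix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}

\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\def\stend{\hfill$\square$}
\def\prend{\hfill$\blacksquare$}

\title{Distributed Optimization over Lossy Networks at Lossless Speed:\\ a Broadcast Relaxed ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed ADMM (R-ADMM) is known to converge over networks that lose each packet independently with probability $p$. Its robust implementation sends a different packet to each neighbor, and on every graph its mean step is shortened by the factor $1-p$. We ask whether this slowdown is necessary, and show that it is not when $p$ is known. We give an implementation in which each node broadcasts one vector per round. Its behavior is governed by an explicit index, proportional to an effective resistance of the graph. When the index is small, for arbitrary closed convex costs admitting Lagrange multipliers, the iterates converge almost surely, stay close to the lossless iterates round by round, and obey the lossless $O(1/k)$ bounds up to a factor close to one. On vertex-transitive graphs the condition is also necessary for mean-square stability, up to an absolute constant, for all step sizes of at least $1-p$. On any graph of minimum degree $d$, losses are therefore asymptotically free if $1-p\gg d^{-2/3}$, and this exponent is exact for the method. On large geometric graphs $1-p\gg 1/d$ suffices, which no algorithm can improve.
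\end{abstract}

\section{Introduction}\label{sec:intro}
Many tasks in estimation, control and learning require $N$ agents to solve
$$
\min_x\sum_{i=1}^Nf_i(x),
$$
where agent $i$ knows only $f_i$ and talks only to its neighbors. The Alternating Direction Method of Multipliers (ADMM) \cite{boyd} is attractive for this purpose because it handles nonsmooth costs and local constraints, and comes with $O(1/k)$ guarantees \cite{davis}. On wireless networks, however, it must also cope with lost packets.

Bastianello, Todescato, Carli and Schenato \cite{source} gave an implementation of the relaxed ADMM (R-ADMM) that does so. A lost packet leaves one coordinate of a Krasnosel'skii--Mann iteration unchanged, so convergence follows from the theory of random coordinate updates \cite{iutzeler,combettes}. Later work added asynchrony and linear rates \cite{tac}, time-varying costs \cite{online} and gradient tracking \cite{tracking}. Parallel results hold for the closely related PDMM \cite{ieq}. This robustness has two costs. First, a node prepares a separate packet for each neighbor. Broadcast forms of ADMM and PDMM exist, but their analysis assumes reliable links \cite{shi,pdmm}; see also \cite[Remark 4]{tac}. Second, convergence slows down as the loss probability $p$ grows, as the simulations in \cite{source} show.

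Other families of methods avoid one cost or the other under stronger assumptions. Running sums make broadcast averaging \cite{running} and Newton--Raphson consensus \cite{bof} tolerant to losses. The self-healing gradient methods of \cite{healing} broadcast a linearly growing state, which the receiver extrapolates when a packet is missing. Accelerated gossip methods show that a few active edges per round can suffice, with rates that involve effective resistances \cite{even,dadao}, but each of their exchanges must succeed in both directions. All these methods use smooth and strongly convex costs.

In this paper we ask whether packet losses have to slow the R-ADMM down. The reason for doubt is that a node uses the data of its $d$ neighbors only through a sum, and it still receives about $(1-p)d$ terms of this sum in each round. We obtain the following answer.
\begin{itemize}
\item We give an implementation of the R-ADMM with one broadcast vector per node and per round. If an explicit index $\kappa$ is less than one, it converges almost surely and satisfies the lossless bounds up to the factor $1/(1-\kappa)$. For small $\kappa$, if the lossless method halves its error in $T$ rounds, the lossy one does so in $O(T+1/(1-p))$ rounds.
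\item We prove a converse, which shows that $\kappa$ is the right index on vertex-transitive graphs.
\item We show that $\kappa\to0$ on all graphs when $(1-p)d^{2/3}\to\infty$, and on large geometric graphs when $(1-p)d\to\infty$. The first exponent is exact for this method. The second is optimal among all algorithms.
\end{itemize}
To the best of our knowledge, no earlier method for general convex costs keeps its lossless guarantees while the fraction of lost packets tends to one. The price is that the nodes must know $p$.

Two ingredients have precedents. The growing internal state is in the spirit of \cite{running,healing}. Weighting the latest increment by an inverse probability is familiar from stochastic primal-dual methods \cite{spdhg}, and the resulting autoregressive error resembles that of recursive variance reduction \cite{storm}. The difficulty here is that this error lasts about $1/(1-p)$ rounds and is fed back through nonsmooth local problems. We deal with it by absorbing most of the error into the dual variables and by comparing the iterates with a randomly restarted lossless trajectory.

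Section~\ref{sec:background} reviews the R-ADMM and the effect of losses. Section~\ref{sec:broadcast} derives the broadcast implementation, and Section~\ref{sec:convergence} states its convergence properties. Section~\ref{sec:graphs} determines the admissible loss rates, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendices.

\section{Background on the Relaxed ADMM}\label{sec:background}
This Section fixes the notation and recalls the algorithms of \cite{source}.

\subsection{Problem Formulation}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. We write $d=\min_id_i$, $d_{\max}=\max_id_i$, $D=\operatorname{diag}(d_i)$, and $\mathcal L$ for the Laplacian. Matrices indexed by nodes act blockwise on stacked vectors $\mathbf x=(x_1,\dots,x_N)$.

\begin{assumption}\label{ass:costs}
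The functions $f_i:\R^n\to\R\cup\{+\infty\}$ are closed, proper and convex. There exist $x^*$ and $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$.\stend
\end{assumption}

\begin{assumption}\label{ass:losses}
Let $B_{ij}(k)=1$ if the packet from $i$ to $j$ in round $k$ is delivered, and $B_{ij}(k)=0$ otherwise. These variables are independent as $i,j,k$ vary, and each is zero with probability $p\in(0,1)$. We put $q=1-p$.\stend
\end{assumption}

Both assumptions hold throughout. The second is the channel model of \cite{source}.

\subsection{The Lossless Iteration}
Fix $\rho>0$ and $\alpha\in(0,1)$. The R-ADMM has a variable $z_{ji}\in\R^n$ for each arc $j\to i$, stored at node $i$. It alternates between
\begin{align}
x_i(k)&=\argmin_x\Big\{f_i(x)-\sum_{j\in\mathcal N_i}\ip{z_{ji}(k)}{x}+\frac{\rho d_i}2\|x\|^2\Big\},\label{eq:x}\\
z_{ij}(k+1)&=z_{ij}(k)+\alpha\big(2\rho x_i(k)-z_{ij}(k)-z_{ji}(k)\big).\label{eq:z}
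\end{align}
Define $(A\mathbf x)_{ji}=x_i$ and $(Pz)_{ij}=z_{ji}$, so that $A^\top A=D$ and $A^\top(I-P)A=\mathcal L$. Let $\mathbf x(z)$ be the result of \eqref{eq:x} and put $J(z)=\rho A\mathbf x(z)$. Then \eqref{eq:z} reads $z(k+1)=\Psi(z(k))$, where
$$
\Psi(z)=z+\alpha\big(2PJ(z)-(I+P)z\big).
$$
The $i$-th block of $\mathbf g(z)=A^\top(z-J(z))$ is a subgradient of $f_i$ at $x_i(z)$. Hence
\begin{equation}\label{eq:mono}
\begin{split}
\mathcal M(z,z')&:=\ip{J(z)-J(z')}{z-z'}-\|J(z)-J(z')\|^2\\
&\phantom{:}=\rho\ip{\mathbf x(z)-\mathbf x(z')}{\mathbf g(z)-\mathbf g(z')}\ge0 .
\end{split}
\end{equation}
It follows that $J$, $2J-I$ and $\Psi$ are nonexpansive. Notice that $\mathbf x$, $\mathbf g$, $J$ and $\mathcal M$ depend on $z$ only through $A^\top z$.

At a fixed point of $\Psi$ all the $x_i$ agree and $\sum_ig_i=0$, so their common value is optimal. Conversely, Assumption~\ref{ass:costs} provides the fixed point $\rho A(x^*,\dots,x^*)+(I-P)A\phi$, where $\mathcal L\phi=\mathbf g^*$.

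\subsection{The Effect of Packet Losses}
The robust method \cite[Algorithm 3]{source}, which we call the \emph{unicast R-ADMM}, replaces $\alpha$ in \eqref{eq:z} by $\alpha B_{ij}(k)$. For quadratic costs its mean therefore follows the lossless iteration with step size $\alpha q$. For example, take $f_i(x)=\rho d_i(x-1)^2/2$ and $z(0)=0$. Then
$$
\E x_i(k)-x^*=-\tfrac12(1-\alpha q)^k
$$
on every graph, however large its degrees are.

Replacing $\alpha$ by $\alpha/q$ is no remedy when $q$ is small. If every $f_i$ is the indicator of $\{0\}$, each round multiplies $z_{ij}+z_{ji}$ by $1-\alpha(B_{ij}+B_{ji})$, whose second moment exceeds one for $\alpha\ge2$. Retransmitting each packet until it arrives also costs at least $1/q$ rounds per iteration on average.

\section{From the Unicast to the Broadcast R-ADMM}\label{sec:broadcast}
The update \eqref{eq:z} preserves the form $z_{ij}=a_i+b_j$. Indeed, it is reproduced by the increments
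\begin{equation}\label{eq:ab}
\Delta a_i=\alpha(2\rho x_i-a_i-b_i),\qquad \Delta b_i=-\alpha(a_i+b_i),
\end{equation}
which node $i$ computes locally. The network can thus advance the \emph{virtual state} $v_{ij}=a_i+b_j$ in every round, whatever the channel does. Only \eqref{eq:x} requires communication, and there we let node $i$ use an estimate $z_{ji}$ of $v_{ji}$. An estimate stays in use for $1/q$ rounds on average, so we extrapolate it $1/q$ steps ahead. The result is Algorithm~\ref{alg:broadcast}.

\begin{algorithm}[ht]
\KwIn{$\alpha$, $\rho$, $q$; for each node $i$, initial values $a_i(0)$, $b_i(0)$ and $z_{ji}(0)$, $j\in\mathcal N_i$.}
\For{$k=0,1,\dots$ each node $i$}{
compute $x_i(k)$ from \eqref{eq:x} and $\Delta a_i(k),\Delta b_i(k)$ from \eqref{eq:ab}\;
broadcast $\pi_i(k)=a_i(k)+\Delta a_i(k)/q$\;
\For{$j\in\mathcal N_i$}{
\eIf{$\pi_j(k)$ is received}{$z_{ji}(k+1)=\pi_j(k)+b_i(k)+\Delta b_i(k)/q$\;}{$z_{ji}(k+1)=z_{ji}(k)$\;}}
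$a_i(k+1)=a_i(k)+\Delta a_i(k)$, \quad $b_i(k+1)=b_i(k)+\Delta b_i(k)$\;
}
\caption{Broadcast R-ADMM.}\label{alg:broadcast}
\end{algorithm}

We call the initialization \emph{consistent} if $z(0)=v(0)$. Setting all variables to zero is an example. With a consistent initialization and $q=1$, Algorithm~\ref{alg:broadcast} is exactly \eqref{eq:x}--\eqref{eq:z}. Table~\ref{tab:comparison} compares the two lossy implementations.

\begin{table}[ht]
\caption{Comparison of the lossy implementations at node $i$.}\label{tab:comparison}
\centering
\begin{tabular}{|l|c|c|}
\hline
& Unicast \cite{source} & Algorithm~\ref{alg:broadcast}\\ \hline
Vectors sent per round & $d_i$ & $1$\\
Vectors stored & $d_i$ & $d_i+2$\\
Step size of the mean iteration & $\alpha q$ & $\alpha$\\
Uses the value of $p$ & no & yes\\ \hline
\end{tabular}
\end{table}

Put $e=z-v$ and $\Delta(k)=v(k+1)-v(k)$, and let $B(k)$ be the diagonal matrix of the $B_{ij}(k)$. The algorithm sets $z(k+1)=(I-B(k))z(k)+B(k)(v(k)+\Delta(k)/q)$. Therefore
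\begin{align}
\Delta(k)&=\alpha\big(2PJ(v(k)+e(k))-(I+P)v(k)\big),\label{eq:Delta}\\
e(k+1)&=p\,e(k)+\xi(k+1),\qquad \xi(k+1)=(B(k)-qI)\big(\Delta(k)/q-e(k)\big).\label{eq:e}
\end{align}
The $\xi(k)$ are martingale differences. In particular, for quadratic costs and a consistent initialization, $\E z(k)$ equals the lossless iterate with the full step size $\alpha$. It remains to control the fluctuations, and to do so for general costs.

\begin{remark}
The states $a_i$ and $b_i$ generally grow linearly in $k$, as the running sums of \cite{running} do. If the links have different known delivery probabilities $q_{ij}$, each receiver can discard packets at random so as to enforce Assumption~\ref{ass:losses} with $q=\min q_{ij}$.\stend
\end{remark}

\section{Broadcast R-ADMM over Lossy Networks}\label{sec:convergence}
This Section shows that the effect of losses on Algorithm~\ref{alg:broadcast} is measured by the following quantity.

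\begin{defn}[Loss index]
Let $\tau=\max\{1,\alpha/q\}$ and
$$
G=\Big(\mathcal L+\frac{D}{2\tau^2}\Big)^{-1},\qquad
\Lambda_i=\frac{p}{q}\,\frac{\alpha}{1-\alpha}\,G_{ii}.
$$
The \emph{loss index} is $\kappa=264\max_i\Lambda_i$.\stend
\end{defn}

The entry $G_{ii}$ is the effective resistance between node $i$ and the ground when each edge is a unit resistor and each node $j$ is grounded through a conductance $d_j/(2\tau^2)$. The index does not depend on the costs, on $n$ or on $\rho$. Our main result, proved in Appendices~\ref{app:energy} and \ref{app:main}, is the following.

\begin{prop}\label{pr:main}
Let $\kappa<1$.
\begin{enumerate}
\item[(i)] For any initial conditions, almost surely, $z(k)$ converges to a fixed point of $\Psi$ and all the $x_i(k)$ converge to a common minimizer of $\sum_if_i$.
\end{enumerate}
Assume further that the initialization is consistent. Let $z^*$ be any fixed point of $\Psi$, with associated $x^*$ and $\mathbf g^*$, and put $R=\|z(0)-z^*\|$.
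\begin{enumerate}
\item[(ii)] Let $\tilde x_i(k)$ be the iterates of the lossless R-ADMM with the same $\alpha$, $\rho$ and $z(0)$. For every $k$,
\begin{equation}\label{eq:track}
\rho^2\sum_id_i\,\E\|x_i(k)-\tilde x_i(k)\|^2\le\frac{2\kappa}{1-\kappa}R^2 .
\end{equation}
\item[(iii)] For every $K\ge1$, the averages $\bar x_i=\frac1K\sum_{k<K}x_i(k)$ satisfy
\begin{align}
\E\sum_i\big[f_i(\bar x_i)-f_i(x^*)-\ip{g_i^*}{\bar x_i-x^*}\big]&\le\frac{R^2}{4\alpha\rho K},\label{eq:gap}\\
\E\sum_{\{i,j\}\in\mathcal E}\|\bar x_i-\bar x_j\|^2&\le\frac{2R^2}{(1-\kappa)\alpha^2\rho^2K^2}.\label{eq:consensus}
\end{align}
\end{enumerate}\stend
\end{prop}

With $\kappa=0$, \eqref{eq:gap} and \eqref{eq:consensus} are the usual ergodic bounds for the lossless method; compare \cite{davis}. Inequality \eqref{eq:track} compares the two methods at the same round $k$. Since $R^2\ge\rho^2\sum_id_i\|x_i(0)-x^*\|^2$, it is naturally read as a bound on a relative error.

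Linear convergence is inherited as well. The hypothesis of the next result holds, for instance, for quadratic costs. The proof is in Appendix~\ref{app:linear}.

\begin{prop}\label{pr:linear}
Suppose that, for some integer $T\geq1$, $\dist(\Psi^T(z),\fix\Psi)\le\frac12\dist(z,\fix\Psi)$ for all $z$. Let $\kappa\le1/128$, let the initialization be consistent, and put $K_0=\max\{2T,\lceil48/q\rceil\}$. Then
$$
\E\min_{x^*}\ \rho^2\sum_id_i\|x_i(k)-x^*\|^2\le6R^2\,2^{-\lfloor k/K_0\rfloor},
$$
where the minimum is over the optimal solutions.\stend
\end{prop}

Thus the mean waiting time $1/q$ of a link is added to the convergence time instead of multiplying it.

The next result, proved in Appendix~\ref{app:converse}, is a converse. It covers the step sizes $\alpha\ge q$, which are those beyond the reach of the mean unicast iteration.

\begin{prop}\label{pr:converse}
Let $\alpha\ge q$ and $\min_i\Lambda_i>64$. Then there exist costs on $\R^N$ satisfying Assumption~\ref{ass:costs}, with unique minimizer $0$, and a consistent initialization, such that
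$$
\limsup_{k\to\infty}\big(\E\|\mathbf x(k)\|^2\big)^{1/k}>1 .
$$\stend
\end{prop}

\begin{remark}
On a vertex-transitive graph all the $\Lambda_i$ have a common value $\Lambda$. For $\alpha\ge q$, the method is then mean-square stable for all costs if $\Lambda<1/264$, and exponentially unstable for some costs if $\Lambda>64$. We have not optimized these constants.\stend
\end{remark}

\section{Admissible Loss Rates}\label{sec:graphs}
We now evaluate the loss index. The proofs for this Section are in Appendix~\ref{app:graphs}.

\begin{defn}[Cellular graphs]
A graph is \emph{$(m,M)$-cellular} if its nodes can be partitioned into $M\ge2$ cells of at least $m$ nodes each, with the following property: there is a connected graph on the cells such that any two nodes in adjacent cells are neighbors.\stend
\end{defn}

\begin{prop}\label{pr:green}
On every graph,
$$
\frac{\tau^2}{|\mathcal E|}\le G_{ii}\le\frac1d+\frac{2\tau^2}{d^2}.
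$$
On an $(m,M)$-cellular graph, $G_{ii}\le\frac2m+\frac{3\tau}{m^2}+\frac{4\tau^2}{m^2M}$.\stend
\end{prop}

\begin{cor}\label{cor:rates}
Consider a sequence of graphs and loss probabilities, with $\alpha$ fixed.
\begin{enumerate}
\item[(i)] If $qd^{2/3}\to\infty$, then $\kappa\to0$. If the graphs are complete and $qd^{2/3}\to0$, then Proposition~\ref{pr:converse} eventually applies.
\item[(ii)] If the graphs are $(m,M)$-cellular with $M\ge m$, and $qm\to\infty$, then $\kappa\to0$.
\end{enumerate}
Moreover, there is an absolute constant $c_0>0$ such that, for every graph and every $p$, the choice $\alpha=\min\{\frac12,c_0qd^{2/3}\}$ gives $\kappa\le1/128$. On $(m,M)$-cellular graphs with $M\ge m$, so does $\alpha=\min\{\frac12,c_0qm\}$.\stend
\end{cor}

To see how far any method could go, consider an arbitrary algorithm in which a node learns about the other costs only from the packets it receives. Packets may have any size, and the nodes may know $\mathcal G$ and $p$ and share random bits. We require only that the output $\bar x_i$ of node $i$ lies in $\operatorname{dom}f_i$.

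\begin{prop}\label{pr:lower}
For every graph, every such algorithm and every $K\le1/(2qd_{\max})$, there are scalar costs satisfying Assumption~\ref{ass:costs}, and a fixed point $z^*$ with $R=\|z^*\|>0$, such that the outputs after $K$ rounds satisfy
$$
\E\sum_{\{i,j\}\in\mathcal E}|\bar x_i-\bar x_j|^2\ge\frac{R^2}{8\rho^2}.
$$\stend
\end{prop}

Consequently, when $qd_{\max}\le1/2$, no algorithm satisfies a bound of the form \eqref{eq:consensus} with $\alpha\sqrt{1-\kappa}$ larger than $16qd_{\max}$.

\begin{remark}[Random geometric graphs]
The simulations of \cite{source} use random geometric graphs. Place $N$ independent uniform points in the unit square and join those within distance $r$. Divide the square into $M=\lceil\sqrt5/r\rceil^2$ equal squares. Points in squares sharing a side are then neighbors. If $Nr^2/\log N\to\infty$, the Chernoff bound shows that, with probability tending to one, every square contains between $N/(2M)$ and $2N/M$ points. The graph is then $(m,M)$-cellular with $m=\lceil N/(2M)\rceil$, and $m$, $d$, $d_{\max}$ are all of order $Nr^2$. If also $Nr^4\le1$, then $M\ge m$.

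On these graphs Algorithm~\ref{alg:broadcast} runs with a step size of order $\min\{1,qd\}$, while the mean step of the unicast method is below $q$. Losses are asymptotically free when the expected number $qd$ of packets received by a node in a round tends to infinity. When $qd\to0$, Proposition~\ref{pr:lower} shows that the slowdown $1/(qd)$ is unavoidable.\stend
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}
Neither a separate packet per neighbor nor a slowdown by the factor $1-p$ is inherent in running the R-ADMM over a lossy network. With one broadcast vector per round, the lossless guarantees survive for general convex costs as long as a resistance of the graph is small compared with $(1-p)/p$. On large geometric graphs this covers every order of loss rate at which any algorithm could keep them.

The analysis uses the exact value of $p$ and the independence of the losses, and its constants are conservative for small networks. Estimated loss rates and correlated channels are natural next steps. It also remains open whether another implementation reaches the threshold $1-p\approx1/d$ on all regular graphs.

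\appendices

\section{An Energy Estimate}\label{app:energy}
We study \eqref{eq:Delta}--\eqref{eq:e} from arbitrary deterministic $v(0)$ and $e(0)$. Every variable at a given round takes finitely many values, so all expectations exist. We write $\E_k$ for the expectation given the losses before round $k$. We often omit the argument $k$ and mark round $k+1$ by a superscript $+$. Put
$$
c=\frac{1-\alpha}\alpha,\qquad\gamma=\max_iG_{ii},\qquad\xi(0)=e(0),\qquad
\Sigma_K=c\sum_{k<K}\E\|\Delta(k)\|^2 .
$$
Notice that $\kappa c=264\gamma p/q$ and $\alpha\le q\tau$.

\subsection{Splitting the Error}
Define
$$
U=(I-P)AGA^\top,\qquad V=\frac1{2\tau^2}AGA^\top .
$$
Then $(I+P)U=0$ and $A^\top(U+V)=A^\top$. Since $(I-P)^2=2(I-P)$, we also have
\begin{equation}\label{eq:star}
\|e\|_*^2:=\|Ue\|^2+4\tau^2\|Ve\|^2=2\ip{A^\top e}{GA^\top e}.
\end{equation}
Put $\eta=Ue$, $\zeta=Ve$ and $w=v+\eta$. Then $A^\top z=A^\top(w+\zeta)$ and $(I+P)v=(I+P)w$. Hence
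\begin{align}
\Delta&=\alpha\big(2PJ(w+\zeta)-(I+P)w\big),\label{eq:Deltaw}\\
w^+&=w+\Delta-q\eta+U\xi^+=\Psi(w)+r'-q\eta+U\xi^+,\label{eq:w}
\end{align}
where $r'=2\alpha P(J(w+\zeta)-J(w))$ satisfies $\|r'\|\le2\alpha\|\zeta\|$.

We shall use an identity that holds for any vectors $w,\zeta,\Delta$ related by \eqref{eq:Deltaw} and any $\tilde z$. Put $\tilde\Delta=\Psi(\tilde z)-\tilde z$, $h=w-\tilde z$ and $Y=J(w+\zeta)-J(\tilde z)$. Then $h+\Delta-\tilde\Delta=(1-\alpha)h+\alpha P(2Y-h)$. Expanding the squared norm of this convex combination gives
\begin{equation}\label{eq:identity}
\|h+\Delta-\tilde\Delta\|^2=\|h\|^2-c\|\Delta-\tilde\Delta\|^2-4\alpha\mathcal M(w+\zeta,\tilde z)+4\alpha\ip Y\zeta .
\end{equation}
Taking $\zeta=0$ and a fixed point as reference, we see that every lossless trajectory $\tilde z(k)=\Psi^k(\tilde z(0))$ satisfies
\begin{equation}\label{eq:lossless}
c\sum_{k\ge0}\|\tilde\Delta(k)\|^2\le\dist(\tilde z(0),\fix\Psi)^2 .
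\end{equation}

\subsection{The Noise Produced by the Iterates}
\begin{lemma}\label{lem:noise}
Let $\sigma_K^2=\sum_{k=0}^K\E\|\xi(k)\|_*^2$ and $W(e)=11(\|e\|_*^2+8\gamma\|e\|^2)$. Then
\begin{align}
11\sigma_K^2&\le W(e(0))+\kappa\Sigma_K,\label{eq:sigma}\\
\E_kW(e^+)&\le(1-q/16)W(e)+\tfrac54\kappa c\|\Delta\|^2.\label{eq:W}
\end{align}
Moreover, $\E\|\eta(K)\|^2\le\sigma_K^2$ and $\E\|\zeta(K)\|^2\le\sigma_K^2/4$.\stend
\end{lemma}

\emph{Proof.} Given the past, the blocks of $\xi^+$ are independent and centered. By \eqref{eq:star},
\begin{equation}\label{eq:diag}
\E_k\|\xi^+\|_*^2=2\sum_i\sum_{j\in\mathcal N_i}G_{ii}\,\E_k\|\xi^+_{ji}\|^2\le2\gamma\,\E_k\|\xi^+\|^2 .
\end{equation}
Young's inequality and $2pq\le1-p^2$ give
$$
\E_k\|\xi^+\|^2=pq\|\Delta/q-e\|^2\le\frac{3p}q\|\Delta\|^2+\frac34(1-p^2)\|e\|^2 .
$$
Combining this with $\E_k\|e^+\|^2=p^2\|e\|^2+\E_k\|\xi^+\|^2$, we obtain
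\begin{align*}
\E_k\|\xi^+\|^2+3\E_k\|e^+\|^2&\le3\|e\|^2+\frac{12p}q\|\Delta\|^2,\\
\E_k\|e^+\|^2&\le(1-q/4)\|e\|^2+\frac{3p}q\|\Delta\|^2 .
\end{align*}
Summing the first inequality over $k<K$ and using \eqref{eq:diag} proves \eqref{eq:sigma}. For \eqref{eq:W}, add the two inequalities, multiply by $2\gamma$, and use \eqref{eq:diag} together with $\E_k\|e^+\|_*^2=p^2\|e\|_*^2+\E_k\|\xi^+\|_*^2$. This last equality also gives $\E\|e(K)\|_*^2\le\sigma_K^2$, which implies the final claim.\prend

\subsection{The Response of the Iterates to the Noise}
\begin{lemma}\label{lem:key}
Let $\tilde z(k)$ be a deterministic lossless trajectory. Suppose that $e(0)=0$ or that $\tilde z(0)=w(0)$. Then, for every $K$,
$$
\E\|w(K)-\tilde z(K)\|^2+\sum_{k<K}\E\Big[c\|\Delta(k)-\tilde\Delta(k)\|^2+4\alpha\mathcal M(z(k),\tilde z(k))\Big]
\le\|w(0)-\tilde z(0)\|^2+11\sigma_K^2 .
$$\stend
\end{lemma}

\emph{Proof.} For a random sequence $y$ write $\tn y^2=\sum_{k=0}^K\E\|y(k)\|^2$. Put
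$$
s_1=\tn{U\xi},\qquad s_2=2\tau\tn{V\xi},\qquad s=s_1+s_2,
$$
so that $s_1^2+s_2^2=\sigma_K^2$. By \eqref{eq:e} and the orthogonality of martingale differences,
\begin{equation}\label{eq:etazeta}
\tn\eta\le\frac{s_1}{\sqrt{q(1+p)}},\qquad\tn\zeta\le\frac{s_2}{2\tau\sqrt{q(1+p)}} .
\end{equation}

\subsubsection{One round}
Let $h=w-\tilde z$. By \eqref{eq:w}, $h^+=(h+\Delta-\tilde\Delta)-q\eta+U\xi^+$, and $h+\Delta-\tilde\Delta=\Psi(w)-\Psi(\tilde z)+r'$. Expand the square, apply \eqref{eq:identity}, and use $\|J(w+\zeta)-J(w)\|\le\|\zeta\|$. This gives
\begin{equation}\label{eq:round}
\E_k\|h^+\|^2+c\|\Delta-\tilde\Delta\|^2+4\alpha\mathcal M(z,\tilde z)\le\|h\|^2+I_1+I_2,
\end{equation}
where
\begin{align*}
I_1&=4\alpha\ip{J(w)-J(\tilde z)}\zeta-2q\ip{\Psi(w)-\Psi(\tilde z)}\eta,\\
I_2&=4\alpha\|\zeta\|^2+4\alpha q\|\zeta\|\|\eta\|+q^2\|\eta\|^2+\E_k\|U\xi^+\|^2 .
\end{align*}
By \eqref{eq:etazeta}, $\alpha\le q\tau$ and $\tau\ge1$,
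\begin{equation}\label{eq:I2}
\sum_{k<K}\E I_2(k)\le s_2^2+2s_1s_2+2s_1^2=s^2+s_1^2 .
\end{equation}
The term $I_1$ is only of first order in the error. We show that its expectation is of second order.

\subsubsection{A randomly restarted trajectory}
Let $\theta_0,\theta_1,\dots$ be independent binary variables, independent of the losses, with $\mathbb P[\theta_k=1]=p$. They serve only in the proof. Set $\bar w(0)=w(0)$, $\bar e(0)=e(0)$ and
$$
\bar w^+=\theta_k\Psi(\bar w)+(1-\theta_k)\Psi(w),\qquad\bar e^+=\theta_k\bar e+\xi^+ .
$$
Averaging $\bar e(k)$ over the $\theta$'s gives $e(k)$, by \eqref{eq:e}. We claim that, for any map $\Phi$ and matrix $S$,
\begin{equation}\label{eq:decorrelation}
\E\ip{\Phi(w(k))-\Phi(\tilde z(k))}{Se(k)}=\E\ip{\Phi(w(k))-\Phi(\bar w(k))}{S\bar e(k)} .
\end{equation}
Since $w$ does not depend on the $\theta$'s, we may replace $e$ by $\bar e$ on the left. It thus suffices to show that $\ip{\Phi(\bar w(k))-\Phi(\tilde z(k))}{S\bar e(k)}$ has mean zero. Condition on the $\theta$'s.

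Suppose first that $l<k$ is the last index with $\theta_l=0$. Then $\bar w(k)=\Psi^{k-l}(w(l))$ is determined by the losses before round $l$, while $\bar e(k)=\xi(l+1)+\dots+\xi(k)$ is centered given those losses. So the mean is zero.

If there is no such index, then $\bar w(k)=\Psi^k(w(0))$ is deterministic and $\bar e(k)$ has mean $e(0)$. By hypothesis, either $e(0)=0$ or $\bar w(k)=\tilde z(k)$. This proves \eqref{eq:decorrelation}.

We also have $\E\|S\bar e^+\|^2=p\,\E\|S\bar e\|^2+\E\|S\xi^+\|^2$, and hence
\begin{equation}\label{eq:ebar}
\tn{S\bar e}\le\tn{S\xi}/\sqrt q .
\end{equation}

\subsubsection{Distance to the restarted trajectory}
Let $y=w-\bar w$ and $r=r'-q\eta$. Then $y(0)=0$ and
$$
y^+=\theta_k\big(\Psi(w)-\Psi(\bar w)\big)+r+U\xi^+ .
$$
Since $\Psi$ is nonexpansive,
$$
\E\|y^+\|^2\le p\,\E\|y\|^2+2p\,\E\big[\|y\|\|r\|\big]+\E\|r\|^2+\E\|U\xi^+\|^2 .
$$
By \eqref{eq:etazeta}, $\tn r\le2\alpha\tn\zeta+q\tn\eta\le s\sqrt{q/(1+p)}$. Summing over $k<K$ and writing $t=\sqrt q\,\tn y$, we get
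$$
t^2\le\frac{2p}{\sqrt{1+p}}\,ts+\frac2{1+p}\,s^2 .
$$
If $t>2s$, the right side would be smaller than
$$
t^2\,\frac{2p\sqrt{1+p}+1}{2(1+p)}\le t^2\,\frac{3p+1}{2+2p}\le t^2 .
$$
Therefore $t\le2s$.

\subsubsection{Conclusion}
Apply \eqref{eq:decorrelation} with $(\Phi,S)=(J,V)$ and $(\Psi,U)$. Both maps are nonexpansive, so \eqref{eq:ebar} gives
$$
\sum_{k<K}\E I_1(k)\le\tn y\big(4\alpha\tn{V\bar e}+2q\tn{U\bar e}\big)\le2\sqrt q\,s\,\tn y\le4s^2 .
$$
Sum \eqref{eq:round} over $k<K$ and use \eqref{eq:I2}. The Lemma follows from $5s^2+s_1^2\le11\sigma_K^2$.\prend

\section{Proof of Proposition \ref{pr:main}}\label{app:main}

\subsection{Statements (ii) and (iii)}
Here $e(0)=0$ and $w(0)=v(0)=z(0)$. Lemma~\ref{lem:key} with $\tilde z(k)=z^*$, together with \eqref{eq:sigma}, yields
\begin{equation}\label{eq:master}
\E\|w(K)-z^*\|^2+(1-\kappa)\Sigma_K+4\alpha\sum_{k<K}\E\mathcal M(z(k),z^*)\le R^2 .
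\end{equation}
In particular $11\sigma_K^2\le\kappa\Sigma_K\le\kappa R^2/(1-\kappa)$.

Next take $\tilde z(0)=z(0)$ in Lemma~\ref{lem:key}. The left side of \eqref{eq:track} at round $K$ equals
$$
\E\|J(w(K)+\zeta(K))-J(\tilde z(K))\|^2\le\big(\sqrt{11}+\tfrac12\big)^2\sigma_K^2\le22\sigma_K^2 .
$$
This proves (ii).

By the subgradient inequality and \eqref{eq:mono},
$$
\sum_i\big[f_i(x_i(k))-f_i(x^*)-\ip{g_i^*}{x_i(k)-x^*}\big]\le\mathcal M(z(k),z^*)/\rho .
$$
Jensen's inequality and \eqref{eq:master} now give \eqref{eq:gap}.

Since $v=w-\eta$ and $\E\|\eta(K)\|^2\le\kappa\Sigma_K$, Young's inequality and \eqref{eq:master} give
$$
\E\|v(K)-z^*\|^2\le\frac{\E\|w(K)-z^*\|^2}{1-\kappa}+\frac{\E\|\eta(K)\|^2}\kappa\le\frac{R^2}{1-\kappa}.
$$
Hence $\E\|v(K)-v(0)\|^2\le4R^2/(1-\kappa)$. By \eqref{eq:Delta}, $(I-P)\Delta=-2\alpha\rho(I-P)A\mathbf x$. Summing over $k<K$, we obtain
$$
\sum_{\{i,j\}\in\mathcal E}\|\bar x_i-\bar x_j\|^2=\tfrac12\|(I-P)A\bar{\mathbf x}\|^2\le\frac{\|v(K)-v(0)\|^2}{2\alpha^2\rho^2K^2},
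$$
and \eqref{eq:consensus} follows.

\subsection{Statement (i)}
For arbitrary initial conditions, use Lemma~\ref{lem:key} with $\tilde z(0)=w(0)$. With \eqref{eq:lossless}, \eqref{eq:sigma} and the triangle inequality,
$$
\sqrt{\Sigma_K}\le\dist(w(0),\fix\Psi)+\sqrt{W(e(0))}+\sqrt{\kappa\Sigma_K}.
$$
Thus $\sum_k\E\|\Delta(k)\|^2<\infty$, and \eqref{eq:W} gives $\sum_k\E\|e(k)\|^2<\infty$. In particular $\Delta(k)\to0$ and $e(k)\to0$ almost surely.

Let $z^*\in\fix\Psi$ and $S=(\alpha/q)(I+P)$. By \eqref{eq:Delta}, identity \eqref{eq:identity} also applies with $(v,e,z^*)$ in place of $(w,\zeta,\tilde z)$. In that case $2\alpha Y=P\Delta+qS(v-z^*)$, so
$$
\|v^+-z^*\|^2\le\|v-z^*\|^2+2q\ip{v-z^*}{Se}+2\ip\Delta{Pe}.
$$
Put $u=v+Se$. Since $\E_ke^+=pe$ and $v^+=v+\Delta$ is determined by the past,
$$
\E_k\|u^+-z^*\|^2\le\|u-z^*\|^2+2\big|\ip\Delta{(P+pS)e}\big|+\E_k\|Se^+\|^2 .
$$
The last two terms have summable expectations. The Robbins--Siegmund theorem \cite{robbins} states that a nonnegative adapted sequence with $\E_kX_{k+1}\le X_k+\varepsilon_k$, where the $\varepsilon_k\geq0$ are adapted and almost surely summable, converges almost surely. Hence $\|u(k)-z^*\|$ converges, and so does $\|z(k)-z^*\|$, because $z-u\to0$.

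We finish as in \cite{iutzeler,combettes}. Almost surely this convergence holds for all $z^*$ in a countable dense subset of $\fix\Psi$, and therefore for all $z^*\in\fix\Psi$. The sequence $z(k)$ is bounded, and $\Psi(z)-z=\Delta-\alpha(I+P)e\to0$. So it has a cluster point in $\fix\Psi$. Its distance from that point converges, necessarily to zero. Continuity of $\mathbf x(\cdot)$ completes the proof.\prend

\section{Proof of Proposition \ref{pr:linear}}\label{app:linear}
Write $Z_k=\dist(w(k),\fix\Psi)^2$, $W_k=W(e(k))$ and $E_k=Z_k+8W_k$. Start from an arbitrary state and use Lemma~\ref{lem:key} with $\tilde z(0)=w(0)$. By \eqref{eq:lossless} and \eqref{eq:sigma}, $\Sigma_K\le2Z_0+2(W_0+\kappa\Sigma_K)$. Hence $\Sigma_K\le3(Z_0+W_0)$.

The same Lemma, the hypothesis on $\Psi^T$ and \eqref{eq:W} then give
\begin{align*}
\E Z_K&\le2\cdot4^{-\lfloor K/T\rfloor}Z_0+2W_0+6\kappa(Z_0+W_0),\\
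\E W_K&\le\exp(-qK/16)\,W_0+4\kappa(Z_0+W_0).
\end{align*}
Since $38\kappa<0.3$,
$$
\E E_K\le\big(2\cdot4^{-\lfloor K/T\rfloor}+0.3\big)Z_0+\big(2.3+8\exp(-qK/16)\big)W_0 .
$$
This is at most $3E_0$ for every $K$, and at most $E_0/2$ for $K=K_0$.

The pair $(v,e)$ is a time-homogeneous Markov chain, so these estimates can be iterated to give $\E E_k\le3\cdot2^{-\lfloor k/K_0\rfloor}E_0$. For a consistent initialization, $E_0\le R^2$. Finally, let $z^\circ$ be the fixed point nearest to $w(k)$, and $x^\circ$ the associated minimizer. Then
$$
\rho^2\sum_id_i\|x_i(k)-x^\circ\|^2=\|J(w(k)+\zeta(k))-J(z^\circ)\|^2\le2Z_k+2\|\zeta(k)\|^2\le2E_k .
$$\prend

\section{Proof of Proposition \ref{pr:converse}}\label{app:converse}
We construct a linear instance in which the loop from the noise to the increments and back has mean-square gain above one. This way of detecting instability is standard for fading channels \cite{elia}. Here $\tau=\alpha/q$.

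\subsection{The Instance}
Let $\beta\in(0,1)$, to be chosen close to one. Take unit vectors $u_1,\dots,u_N\in\R^N$ with $\ip{u_i}{u_j}=\beta$ for $i\ne j$. They exist because this Gram matrix is positive definite. Let $f_i$ be the indicator of the line $\R u_i$. The unique minimizer is $0$, and Assumption~\ref{ass:costs} holds with $\mathbf g^*=0$. Initialize with $a_i=u_1$, $b_i=0$ and $z_{ji}=u_1$.

Define an isometry $\mathcal U$ on $\R^N$ by $(\mathcal U\omega)_{ji}=\omega_iu_i/\sqrt{d_i}$. Then $J=\mathcal U\mathcal U^\top$, and
$$
\Theta:=\mathcal U^\top P\mathcal U=\beta\big(I-D^{-1/2}\mathcal LD^{-1/2}\big)
$$
has its spectrum in $[-\beta,\beta]$. Put
$$
\omega=\mathcal U^\top v,\quad\omega'=\mathcal U^\top Pv,\quad\epsilon=\mathcal U^\top e,\quad\nu=\mathcal U^\top\xi,\quad\delta=\mathcal U^\top\Delta=\omega^+-\omega .
$$
Equations \eqref{eq:Delta} and \eqref{eq:e} give
\begin{equation}\label{eq:reduced}
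\begin{split}
\omega^+&=(1-\alpha)\omega-\alpha\omega'+2\alpha\Theta(\omega+\epsilon),\\
\omega'^+&=(1-\alpha)\omega'+\alpha\omega+2\alpha\epsilon,\qquad\qquad\epsilon^+=p\epsilon+\nu^+ .
\end{split}
\end{equation}
Notice that $\delta_1(0)=2\alpha\sqrt{d_1}(\beta^2-1)\ne0$. For $\lambda\in(0,1)$, write $\|y\|_\lambda^2=\sum_{k\ge0}\lambda^k\E\|y(k)\|^2\in[0,\infty]$.

\subsection{From the Increments to the Noise}
Fix an arc $j\to i$, and let $\hat\xi,\hat e,\hat\Delta$ be the inner products of $\xi_{ji},e_{ji},\Delta_{ji}$ with $u_i$. By \eqref{eq:e},
$$
\|\hat\xi\|_\lambda^2=\lambda pq\|\hat\Delta/q-\hat e\|_\lambda^2,\qquad
\|\hat e\|_\lambda^2\le\frac{\|\hat\xi\|_\lambda^2}{1-p^2}\le\frac{\|\hat\xi\|_\lambda^2}{2pq}.
$$
The triangle inequality and $(1+1/\sqrt2)^2<3$ give $\|\hat\xi\|_\lambda^2\ge\frac{\lambda p}{3q}\|\hat\Delta\|_\lambda^2$. The noises on distinct arcs are uncorrelated, and $\delta_i^2\le\sum_{j\in\mathcal N_i}\ip{u_i}{\Delta_{ji}}^2$. Therefore
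\begin{equation}\label{eq:gain1}
\|\nu_i\|_\lambda^2\ge\frac{\lambda p}{3qd_i}\|\delta_i\|_\lambda^2 .
\end{equation}

\subsection{From the Noise to the Increments}
By \eqref{eq:reduced}, $\delta(k)=\E\delta(k)+\sum_{l=1}^kh_{k-l}(\Theta)\nu(l)$ for certain real polynomials $h_k$. The variables $\nu_i(l)$ are centered and pairwise uncorrelated. With $H_\lambda=\sum_k\lambda^kh_k^2$, it follows that
\begin{equation}\label{eq:gain2}
\|\delta\|_\lambda^2\ge\|\delta(0)\|^2+\sum_i[H_\lambda(\Theta)]_{ii}\,\|\nu_i\|_\lambda^2 .
\end{equation}

We bound $H_1$ from below at an eigenvalue $\cos\varphi=1-\ell$ of $\Theta$, where $0<\ell<2$. Let $\iota=\sqrt{-1}$ and
$$
\psi=1-\alpha+\alpha\exp(\iota\varphi),\qquad b=1-(1-\alpha)\ell .
$$
On this eigenvalue, \eqref{eq:reduced} is solved by $\omega=\operatorname{Re}\chi$ and $\omega'=\operatorname{Re}(\exp(-\iota\varphi)\chi)$, where $\chi^+=\psi\chi+2\alpha\exp(\iota\varphi)\epsilon$. Taking $\chi(0)=0$ and $\epsilon(k)=p^k$, we find
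$$
F(t):=\sum_kh_k(1-\ell)\,t^k=\frac{2\alpha(1-t)(1-\ell-bt)}{(1-pt)(1-\psi t)(1-\bar\psi t)} .
$$
Direct computation gives
\begin{align*}
|1-\psi|^2&=2\alpha^2\ell,&|1-\psi^2|^2&=4\alpha^2\ell\big[(1-\alpha)^2\ell+2-\ell\big],\\
1-|\psi|^2&=2\alpha(1-\alpha)\ell,&|1-\ell-b\bar\psi|^2&=\alpha^2\ell\big[\ell(1-b)^2+(2-\ell)b^2\big].
\end{align*}
By the Cauchy--Schwarz inequality,
$$
H_1(1-\ell)\ge(1-|\psi|^2)|F(\bar\psi)|^2=\frac\alpha{1-\alpha}\,\frac{\alpha^2Q}{|1-p\psi|^2},
\qquad Q=\frac{\ell(1-b)^2+(2-\ell)b^2}{(1-\alpha)^2\ell+2-\ell}.
$$

We claim that $Q\ge3/16$. The denominator of $Q$ is at most $2$. Its numerator is at least $\ell(2-\ell)/2$, which is its minimum over all real $b$.
\begin{itemize}
\item If $\ell\le1/2$, then $b\ge1/2$ and the numerator is at least $3/8$.
\item If $1/2\le\ell\le1$, then $\ell(2-\ell)/2\ge3/8$.
\item If $\ell\ge1$, the numerator is at least $(1-\alpha)^2\ell$ and at least $(2-\ell)/2$, so $Q\ge1/3$.
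\end{itemize}
Moreover, $|1-p\psi|^2\le2q^2+2|1-\psi|^2=4\alpha^2(\ell+1/(2\tau^2))$. Hence
$$
H_1(\Theta)\succeq\frac{3\alpha}{64(1-\alpha)}\Big(I-\Theta+\frac I{2\tau^2}\Big)^{-1}.
$$

\subsection{Closing the Loop}
As $\beta\to1$, the last inverse tends to $D^{1/2}GD^{1/2}$. Since $\Lambda_i>64$ for all $i$, we can choose first $\beta<1$ and then $\lambda<1$ so that
$$
\frac{\lambda p}{3qd_i}[H_\lambda(\Theta)]_{ii}\ge1\qquad\text{for all }i .
$$
Then \eqref{eq:gain1} and \eqref{eq:gain2} give $\|\delta\|_\lambda^2\ge\|\delta(0)\|^2+\|\delta\|_\lambda^2$. This forces $\|\delta\|_\lambda=\infty$, and hence $\|\Delta\|_\lambda=\infty$.

By \eqref{eq:ab}, $(a_i+b_i)^+=(1-2\alpha)(a_i+b_i)+2\alpha\rho x_i$. Thus $\Delta$ is the output of a stable linear filter driven by $\mathbf x$, and so $\|\mathbf x\|_\lambda=\infty$. The upper limit in the statement is therefore at least $1/\lambda$.\prend

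\section{Proofs for Section \ref{sec:graphs}}\label{app:graphs}

\subsection{Proof of Proposition \ref{pr:green}}
The entry $G_{ii}$ is the maximum of $\phi_i^2$ over $\phi\in\R^N$ with $X_1+X_2=1$, where $X_1=\phi^\top\mathcal L\phi$ and $X_2=\phi^\top D\phi/(2\tau^2)$. A constant $\phi$ gives the lower bound. For the first upper bound,
$$
|\phi_i|\le\frac1{d_i}\sum_{j\in\mathcal N_i}|\phi_i-\phi_j|+\frac1{d_i}\sum_{j\in\mathcal N_i}|\phi_j|
\le\sqrt{\frac{X_1}d}+\sqrt{\frac{2\tau^2X_2}{d^2}}\le\sqrt{\frac1d+\frac{2\tau^2}{d^2}} .
$$

On a cellular graph every degree is at least $m$. Let $\bar\phi_C$ be the mean of $\phi$ over the cell $C$. By Jensen's inequality,
$$
\sum_{\{C,C'\}\text{ adjacent}}(\bar\phi_C-\bar\phi_{C'})^2\le\frac{X_1}{m^2},\qquad\sum_C\bar\phi_C^2\le\frac{2\tau^2X_2}{m^2}.
$$
Join a given cell $C$ by a simple path to a cell minimizing $\bar\phi^2$. Telescope $\bar\phi^2$ along the path and apply the Cauchy--Schwarz inequality. This gives
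$$
\bar\phi_C^2\le\frac{2\tau^2}{m^2M}+\frac{2\sqrt2\,\tau\sqrt{X_1X_2}}{m^2}\le\frac{2\tau^2}{m^2M}+\frac{\sqrt2\,\tau}{m^2}.
$$
If $C$ is adjacent to the cell of $i$, then $(\phi_i-\bar\phi_C)^2\le X_1/m$. The claim follows from $\phi_i^2\le2(\phi_i-\bar\phi_C)^2+2\bar\phi_C^2$.\prend

\subsection{Proof of Corollary \ref{cor:rates}}
Since $\alpha/q\le\tau\le1/q$, Proposition~\ref{pr:green} gives
$$
\frac{p\,\alpha^3}{(1-\alpha)q^3|\mathcal E|}\le\Lambda_i\le\frac\alpha{1-\alpha}\Big(\frac1{qd}+\frac2{q^3d^2}\Big).
$$
A complete graph has $|\mathcal E|\le d^2$, and $qd^{2/3}\to0$ implies $q\to0$. This proves (i). On a cellular graph with $\tau\le m\le M$ we have $G_{ii}\le9/m$, which proves (ii).

For the last statement let $c_0\le1$. The first choice of $\alpha$ gives $\tau\le d^{2/3}$ and $\Lambda_i\le6c_0$. The second gives $\tau\le m$ and $\Lambda_i\le18c_0$.\prend

\subsection{Proof of Proposition \ref{pr:lower}}
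Choose $\mathcal S\subset\mathcal V$ such that at least $|\mathcal E|/2$ edges join $\mathcal S$ to its complement. Let $\vartheta$ be uniform on $\{-1,1\}$. Let $f_j$ be the indicator of $\{\vartheta\}$ for $j\in\mathcal S$, and let $f_i=0$ for $i\notin\mathcal S$. The vector with all entries equal to $\rho\vartheta$ is a fixed point of $\Psi$, and $R^2=2\rho^2|\mathcal E|$.

Every node of $\mathcal S$ outputs $\vartheta$. A node $i\notin\mathcal S$ receives nothing in $K$ rounds with probability at least $1-Kqd_{\max}\ge1/2$, namely on the event that all its incoming links fail throughout. On this event its output is independent of $\vartheta$, so the conditional mean of $|\bar x_i-\vartheta|^2$ is at least one.

The expected disagreement is therefore at least $|\mathcal E|/4=R^2/(8\rho^2)$. The same bound holds for at least one of the two values of $\vartheta$.\prend

\end{document}
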